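\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\oF}{\overline{F}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\UB}{\mathsf{UB}}
\newcommand{\OPT}{\mathsf{OPT}}

\begin{document}

\title{The Worst-Case Loss of Level Allocation in Cache-Aided\\ Broadcast Channels with Central Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider coded caching over the $K$-user deterministic time-varying (layered erasure) broadcast channel with $B$ signal levels and state information only at the receivers. The placement is the central one with integer parameter $t$, and the demands are distinct. Reisizadeh, Maddah-Ali and Mohajer gave an achievable source rate through a linear program that divides the levels among the XOR messages. We ask how much this level allocation can lose. On every channel, it is within a factor $\min\{t+1,\,K/(t+1),\,2+2\log_2B\}$ of the optimum. For sufficiently large $B$, the worst-case loss over channels is $\min\{t+1,K/(t+1)\}$ up to a factor polylogarithmic in $t$, and it is $(1-o(1))K/(t+1)$ when $t$ grows faster than $\sqrt K\ln^{5/2}K$. The largest loss with $K$ users is therefore $\sqrt K$, up to a polylogarithmic factor. The supremum of the loss over $K$ and $B$ is exactly $t+1$, and its supremum over $K$ and $t$ is $(\log B)^{1-o(1)}$. The better schemes code across the XOR messages. One of them runs a second coded caching scheme whose library consists of the XOR messages themselves.
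\end{abstract}

\begin{IEEEkeywords}
Coded caching, broadcast channel, layered erasure channel, linear programming, coding advantage.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{oded} caching turns the memories of the users into multicast opportunities. In the scheme of Maddah-Ali and Niesen~\cite{MN}, each of $K$ users stores a fraction $t/K$ of the library. Once the demands are known, the transmitter forms one XOR message for every set of $t+1$ users. On a noiseless shared link, each transmitted bit then serves $t+1$ users.

On a fading channel, the members of such a set may be strong in different parts of the signal. A natural response is to give every XOR message its own share of the signal levels, protect it by its own channel code, and optimize the shares. We call this \emph{level allocation}. This paper determines how far it can be from optimal.

\noindent\textbf{Related Works.}
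We use the layered erasure model of fading~\cite{ADT,TY}. Its cache-aided version was studied by Reisizadeh, Maddah-Ali and Mohajer~\cite{RMM}. They found the optimal source rate for two users, and for degraded channels under the central placement. For general channels, they wrote level allocation as a linear program (LP) and proved an upper bound. In a three-user example the two values are $1.5$ and $1.61$, and they left the gap open. To our knowledge, it has not been asked how large this gap can be, or which bound is responsible when it is large.

Cache-aided degraded channels are also studied in~\cite{TW,BWY,LZSE}, and~\cite{LZSE} obtains a constant-factor characterization for links of uneven capacity. The separation result of~\cite{NMA} concerns placement and message generation in general networks. It leaves the transport of the messages to an unspecified optimal code, and that transport is our subject. The closest earlier scheme we know is the interference elimination of Wan, Ji, Piantanida and Tuninetti~\cite{WJPT}. It codes across the XOR messages in combination networks for $t=1$, where the coded caching gain is at most two.

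Our constructions use several known ideas. Placement delivery arrays were introduced in~\cite{YCTC}. The array we use is in the spirit of the geometric induced matchings of Alon, Moitra and Sudakov~\cite{AMS}, which were brought to caching in~\cite{STD}. Product codes and Reed--Muller codes are standard examples of codes with many disjoint recovery sets~\cite{IKOS,FVY}. Local polynomial interpolation has recently been used to separate coding from routing in a different model, undirected multiple unicast~\cite{Gap}.

\noindent\textbf{Contributions.}
We assume throughout the central placement, an integer $t$, and distinct demands. We first prove that the LP and the upper bound of~\cite{RMM} differ by a factor of at most
\[
\min\left\{t+1,\ \frac{K}{t+1},\ 2+2\log_2B\right\}
\]
on every channel with $B$ levels. We then construct channels, with very many levels, on which losses of this size are really incurred by the LP. The first term is exact when $K$ and $B$ are unrestricted. The second is asymptotically exact when $t\gg\sqrt K\ln^{5/2}K$ and $B$ is unrestricted. The third has the right exponent when $K$ and $t$ are unrestricted. The worst-case loss with $K$ users lies between a constant times $\sqrt K/\ln^{5/2}K$ and $\sqrt K$. We also identify the parameter ranges in which level allocation is order-optimal on all channels. We do not determine the optimal rate of every individual channel.

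\noindent\textbf{Outline of the Paper.}
Section~\ref{sec:problem} gives the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} describes the main delivery scheme. The theorems are proved in Sections~\ref{sec:pf1}--\ref{sec:pf3}, and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendix.

\noindent\textbf{Notation.}
We write $[m]=\{1,\dots,m\}$ and
\[
s:=t+1,\qquad p:=s/K,\qquad \Omega:=\binom Ks .
\]
The letter $\cS$ always denotes an $s$-element subset of $[K]$. Each user belongs to $\binom{K-1}{t}=p\Omega$ such sets. Constants hidden in $O(\cdot)$ are absolute.

\section{Problem Formulation}\label{sec:problem}
\subsection{Channel Model}
In the $K$-user deterministic time-varying broadcast channel ($K$-DTVBC), each input is a vector $X\in\mathbb F_2^B$, whose coordinates are called levels. User $k$ observes a state $L_k\in\{0,\dots,B\}$ and the first $L_k$ levels of $X$. The states are i.i.d.\ over time, and the transmitter knows only
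\[
\oF_k(\ell):=\mathbb P[L_k\ge \ell],\qquad \ell\in[B].
\]
Any non-increasing sequence in $[0,1]$ can serve as $\oF_k$. We assume $\oF_k(1)>0$ for all $k$, so that the smallest single-user capacity $C_{\min}:=\min_k\sum_\ell\oF_k(\ell)$ is positive.

\subsection{Joint Source-Channel Coding Framework}
There are $N\ge K$ independent files of $nf$ bits each, where $n$ is the number of channel uses and $f$ is the source rate. The normalized cache size is $\mu=t/K$, with $t\in\{0,\dots,K-1\}$. The central placement splits each file $W_i$ into equal parts $W_{i,\cT}$, indexed by the $t$-subsets $\cT\subseteq[K]$. User $k$ stores the parts with $k\in\cT$. The demands are distinct, so we may assume that user $k$ requests $W_k$.

A source rate is achievable if some sequence of delivery codes lets all users decode with vanishing error probability. We denote the supremum of the achievable rates by $f_\OPT$. The delivery codes are unrestricted.

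It is sufficient to deliver each XOR message
\[
V_\cS:=\bigoplus_{k\in\cS}W_{k,\cS\setminus\{k\}}
\]
to all members of $\cS$. These messages have rate $\rho:=f/\binom Kt$, and we use the same normalization for every subscripted $f$.

\subsection{Level Allocation and Its Loss}
Level allocation gives $V_\cS$ a time fraction $y_{\ell,\cS}\ge0$ of level $\ell$. By~\cite[Proposition~2]{RMM}, it achieves
\begin{equation}\label{eq:LP}
\rho_\LP:=\max\Big\{\rho:\ \sum_\cS y_{\ell,\cS}\le1\ \ \forall\ell,\quad \sum_{\ell}\oF_k(\ell)\,y_{\ell,\cS}\ge\rho\ \ \forall\cS,\ \forall k\in\cS\Big\}.
\end{equation}
For the central placement, the upper bound of~\cite[Theorem~3]{RMM} reads
\begin{equation}\label{eq:UB}
\rho_\OPT\le\rho_\UB:=\min_{\boldsymbol\omega\ge0,\ \boldsymbol\omega\ne0}\ \frac{\sum_\ell\max_k\omega_k\oF_k(\ell)}{\sum_\cS\max_{k\in\cS}\omega_k}.
\end{equation}
Indeed, in the denominator of~\cite{RMM} the $j$th largest weight has coefficient $\binom{K-j}{t}/\binom Kt$, and exactly $\binom{K-j}{t}$ sets $\cS$ have the $j$th user in that order as their first member.

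\begin{definition}
The \emph{worst-case loss of level allocation} is
\[
\Gamma(K,t,B):=\sup\ f_\OPT/f_\LP,
\]
where the supremum is over all $K$-DTVBCs with $B$ levels.
\end{definition}
We have $\Gamma\ge1$. Also, $\Gamma$ is non-decreasing in $B$, since one can append levels that no user receives.

\section{Main Results}\label{sec:results}
We begin with a guarantee that holds on every channel.

\begin{theorem}[Approximate Optimality]\label{thm:1}
For every $K$-DTVBC with $B$ levels,
\begin{equation}\label{eq:thm1}
\frac{f_\OPT}{f_\LP}\le\frac{f_\UB}{f_\LP}\le\min\left\{s,\ \frac Ks,\ 2+2\log_2B\right\}.
\end{equation}
\end{theorem}
Theorem~\ref{thm:1} is proved in Section~\ref{sec:pf1}. Our main result shows that its dependence on $K$ and $t$ reflects an actual loss of the LP.

\begin{theorem}[Loss for Given $K$ and $t$]\label{thm:2}
There are absolute constants $c_1,c_2>0$ and a function $B_0(\cdot)$ such that the following hold for all $K\ge2$ and all $t$.
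\begin{enumerate}
\item[(i)] Let $\delta:=\sqrt K\ln^{5/2}K/s$. If $B$ is sufficiently large in terms of $K$, then
\[
\Gamma(K,t,B)\ge(1-c_1\sqrt\delta)\,\frac Ks .
\]
\item[(ii)] Let $g$ be a positive integer with $g\le K/s$ and $g\ln^5g\le s$. If $B\ge B_0(g)$, then $\Gamma(K,t,B)\ge c_2\,g$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:1}
There is an absolute constant $c_3>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For $3\le s\le K$,
\[
c_3\min\{s/\ln^5s,\ K/s\}\le\sup_B\Gamma(K,t,B)\le\min\{s,\ K/s\}.
\]
\item[(ii)] For $K\ge2$,
\[
c_3\sqrt K/\ln^{5/2}K\le\sup_{t,B}\Gamma(K,t,B)\le\sqrt K .
\]
\item[(iii)] On any set of triples $(K,t,B)$, the loss $\Gamma$ is bounded if and only if $\min\{s,K/s,B\}$ is bounded.
\end{enumerate}
\end{corollary}
Theorem~\ref{thm:2} and Corollary~\ref{cor:1} are proved in Section~\ref{sec:pf2}.

\begin{example}[Fixed Cache Size]
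Let $\mu=1/10$, and let $K\to\infty$ through multiples of $10$. Sharing every level equally among the XOR messages gives the source rate $pC_{\min}/(1-\mu)$, where $p\to1/10$. The weakest user alone limits the rate to $C_{\min}/(1-\mu)$. On the channels of Theorem~\ref{thm:2}(i), the LP is therefore asymptotically no better than equal sharing. Our scheme is asymptotically ten times faster: it serves all $K$ users at the rate that the weakest would get alone. In particular, $f_\OPT/f_\UB\to1$ on these channels. \hfill$\diamond$
\end{example}

When $K$ is unrestricted, the polylogarithmic factor disappears, and level allocation can lose the entire coded caching gain.

\begin{theorem}[Loss for Given $t$]\label{thm:3}
For every $t\ge0$, we have $\sup_{K,B}\Gamma(K,t,B)=t+1$.
\end{theorem}

By Theorem~\ref{thm:1}, a large loss requires exponentially many levels. The last result shows that this requirement is essentially sharp.

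\begin{theorem}[Loss for Given $B$]\label{thm:4}
As $B\to\infty$, we have $\sup_{K,t}\Gamma(K,t,B)=(\log B)^{1-o(1)}$.
\end{theorem}
Theorems~\ref{thm:3} and~\ref{thm:4} are proved in Section~\ref{sec:pf3}.

\section{An Achievable Scheme: Caching the XOR Messages}\label{sec:scheme}
\subsection{Link Networks}
A \emph{link network} is a list $\cA_1,\dots,\cA_m$ of subsets of $[K]$, with repetitions allowed. Link $i$ is noiseless and is heard by the users in $\cA_i$. The network \emph{supports} the rate $\rho$ if, for some $\tau$, a zero-error code with $\tau$ bits per link delivers messages $V_\cS$ of at least $\rho\tau$ bits each, every $V_\cS$ to all members of $\cS$.

Although the levels received by a user are nested, a $K$-DTVBC can imitate any link network up to a small leakage.

\begin{lemma}\label{lm:embed}
For every link network $\cA_1,\dots,\cA_m$ and integer $Q\ge2$, there is a $K$-DTVBC with $\sum_{i=1}^mQ^i\le2Q^m$ levels and the following properties.
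\begin{enumerate}
\item[(i)] If the network supports $\rho$, then $\rho_\OPT\ge\rho$.
\item[(ii)] There are numbers $x_{i,\cS}\ge0$ with $\sum_\cS x_{i,\cS}\le1$ for each $i$, such that
\begin{equation}\label{eq:embed}
\rho_\LP\le\sum_{i=1}^m\Big(\mathbf 1[k\in\cA_i]+\frac1Q\Big)x_{i,\cS}\qquad\text{for all $\cS$ and $k\in\cS$.}
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{The Scheme}
Each user wants a fraction $p$ of the $\Omega$ XOR messages. We regard these messages as a new library. The transmitter first uses the channel to give each user a small part of \emph{every} message, including those the user does not want. It then delivers the wanted messages by repeated rounds of coded caching. The first step is cheap when the fraction it delivers is much smaller than $p$. Both steps belong to the delivery phase.

We describe the inner caching scheme by an array as in~\cite{YCTC}, without requiring the columns to have equally many stars.

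\begin{definition}
A \emph{placement delivery array} (PDA) has $P$ rows and $K_0$ columns, and each cell holds a star or one of $Z$ labels. A label occurs at most once in each column. If distinct cells $(y,j)$ and $(y',j')$ have the same label, then $(y',j)$ and $(y,j')$ are stars. We write $\cT_y$ for the set of columns with a star in row $y$, and $\cU_z$ for the set of columns containing the label $z$.
\end{definition}

Fix a PDA and positive integers $c,u,v$ with $cK_0\le K$. Choose $K_0$ disjoint \emph{groups} of $c$ users, one for each column. The remaining users are \emph{ungrouped}. Form the following link network.
\begin{itemize}
\item For each row $y$, there are $u$ links heard by the groups in $\cT_y$ and by all ungrouped users.
\item For each label $z$, there are $v$ links heard by the groups in $\cU_z$.
\end{itemize}

\begin{proposition}\label{pr:scheme}
If $v/u\ge pc$, this network supports the rate $uP/\Omega$.
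\end{proposition}
\begin{proof}
Let each message consist of $P$ packets of $u$ bits, indexed by the rows.

First, send packet $y$ of every message over the $u$ links of row $y$. This takes $\Omega$ bits per link. The ungrouped users now know all messages. Group $j$ knows packet $y$ of every message whenever $(y,j)$ is a star.

A group meets at most $pc\,\Omega$ sets $\cS$. Run $pc\,\Omega$ rounds, assigning one message to each group in each round, so that every message wanted by a member of a group is assigned to that group at least once. In a round, let $V^{(j)}$ be the message assigned to group $j$. For each label $z$, send over the links of $z$ the packet
\[
\bigoplus_{(y,j)\text{ labeled }z}\big(\text{packet $y$ of }V^{(j)}\big).
\]
By the PDA property, a group $j\in\cU_z$ knows all the terms belonging to other columns, and recovers its own. It thus obtains every packet of $V^{(j)}$ that it was missing. Over all rounds, the $v$ links of a label carry $u\,pc\,\Omega\le v\Omega$ bits. Hence $\tau=\Omega$ bits per link suffice.
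\end{proof}

\section{Proof of Theorem~\ref{thm:1}}\label{sec:pf1}
The first inequality in~\eqref{eq:thm1} is~\eqref{eq:UB}. We treat the three terms of the minimum in turn.

\subsection{The Term $s$}
By LP duality for~\eqref{eq:LP}, there are non-negative numbers $\lambda_{k,\cS}$, for $k\in\cS$, and $\eta_\ell$ such that
\[
\sum_\cS\sum_{k\in\cS}\lambda_{k,\cS}=1,\qquad \sum_{k\in\cS}\lambda_{k,\cS}\oF_k(\ell)\le\eta_\ell\ \ \forall\ell,\cS,\qquad\sum_\ell\eta_\ell=\rho_\LP .
\]
Take $\omega_k=\max_{\cS\ni k}\lambda_{k,\cS}$ in~\eqref{eq:UB}. Then $\omega_k\oF_k(\ell)\le\eta_\ell$, so the numerator is at most $\rho_\LP$. Also $\max_{k\in\cS}\omega_k\ge\frac1s\sum_{k\in\cS}\lambda_{k,\cS}$, so the denominator is at least $1/s$. Hence $\rho_\UB\le s\rho_\LP$.

\subsection{The Term $K/s$}
The allocation $y_{\ell,\cS}=1/\Omega$ gives $\rho_\LP\ge C_{\min}/\Omega$. Putting all the weight in~\eqref{eq:UB} on a user of capacity $C_{\min}$ gives $\rho_\UB\le C_{\min}/(p\Omega)$. The ratio is at most $1/p=K/s$.

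\subsection{The Term $2+2\log_2B$}
Let $J=\lfloor\log_2B\rfloor$ and $\gamma_k:=\max_{0\le j\le J}2^j\oF_k(2^j)>0$. Put user $k$ in a class $\mathcal K_j$ for one index $j$ attaining this maximum. For each non-empty class, define
\[
\omega^{(j)}_k:=\frac{\mathbf 1[k\in\mathcal K_j]}{\gamma_k},\qquad E_j:=\sum_\cS\max_{k\in\cS}\omega_k^{(j)} .
\]
Reserve for $\mathcal K_j$ the levels with $2^{j-1}<\ell\le2^j$. These sets of levels are disjoint, and the $j$th has at least $2^{j-1}$ elements. On it, set $y_{\ell,\cS}=\max_{k\in\cS}\omega^{(j)}_k/E_j$. This allocation is feasible, and for $k\in\cS\cap\mathcal K_j$,
\[
\sum_\ell\oF_k(\ell)y_{\ell,\cS}\ge2^{j-1}\,\oF_k(2^j)\,\frac1{\gamma_kE_j}=\frac1{2E_j}.
\]
Thus $\rho_\LP\ge1/(2E_{j^\star})$, where $j^\star$ maximizes $E_j$.

Now use $\boldsymbol\omega^{(j^\star)}$ in~\eqref{eq:UB}. For $2^i\le\ell<2^{i+1}$ and every $k$, we have $\oF_k(\ell)/\gamma_k\le\oF_k(2^i)/\gamma_k\le2^{-i}$. Each $i\in\{0,\dots,J\}$ therefore contributes at most $1$ to the numerator. It follows that $\rho_\UB\le(J+1)/E_{j^\star}\le2(J+1)\rho_\LP$. \hfill$\square$

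\section{Proof of Theorem~\ref{thm:2} and Corollary~\ref{cor:1}}\label{sec:pf2}
Suppose that the links of a network are heard by large sets of users, but that only few distinct sets occur. A typical $\cS$ then contains at most about a fraction $p$ of the listeners of \emph{every} link. Under level allocation, only about a fraction $p$ of what is received is useful. The scheme of Section~\ref{sec:scheme} can make almost all of it useful. We therefore need an efficient PDA with few distinct sets $\cT_y$ and $\cU_z$.

\subsection{Preliminary Results}
\begin{lemma}\label{lm:pda}
For all integers $K_0\ge2$ and $h\ge1$, there is a PDA with $K_0$ columns such that
\begin{enumerate}
\item[(i)] every column has at most $\beta P$ stars, where $\beta=4e^{-h}$;
\item[(ii)] $Z\le RP$, where $R=4he^{h+8}$;
\item[(iii)] the number $H$ of distinct sets among the $\cT_y$ and $\cU_z$ satisfies $\ln H=O(h^2\ln^2K_0)$.
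\end{enumerate}
\end{lemma}

\begin{proposition}\label{pr:gap}
There are absolute constants $C$ and $K_1\ge3$ with the following property. Let $K_0\ge K_1$ and $c,u,v$ be positive integers with $cK_0\le K$, and put $\theta=v/u$ and $\sigma=pcK_0$. Assume
\[
pc\le\theta\le\min\{2pc,1\},\qquad\sigma^{-1/3}\le\epsilon\le1/4 .
\]
Then there is a $K$-DTVBC, whose number of levels depends only on $(K_0,u,v)$, with
\begin{equation}\label{eq:gap}
\frac{f_\LP}{f_\OPT}\le(1+C\epsilon)\,\theta+\frac C\epsilon\left(\frac{\ln^{5/2}K_0}{\sqrt{K_0}}+\frac{\ln^4K_0}{\sigma}\right).
\end{equation}
\end{proposition}

\begin{proof}
Let $h=\lfloor\ln(\sqrt{K_0}/\ln^{5/2}K_0)\rfloor$, which is at least $1$ if $K_1$ is large. Take the PDA of Lemma~\ref{lm:pda}, form the network of Section~\ref{sec:scheme}, and apply Lemma~\ref{lm:embed} with $Q=2K_0$. There are $m=uP+vZ$ links, so the number of levels depends only on $(K_0,u,v)$. By Proposition~\ref{pr:scheme},
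\begin{equation}\label{eq:opt}
\rho_\OPT\ge uP/\Omega .
\end{equation}

Let $\cG$ be the set of the $cK_0$ grouped users, and let $\cA_i'=\cA_i\cap\cG$. At most $H$ distinct sets $\cA'_i$ occur. The array has at most $\beta PK_0$ stars and at most $PK_0$ labeled cells. Therefore
\begin{equation}\label{eq:count}
m\le uP(1+\theta R),\qquad p\sum_{i=1}^m|\cA_i'|\le uP\sigma(\beta+\theta).
\end{equation}

Put $D=\epsilon^{-1}\ln(H/\epsilon)$. Call $\cS$ \emph{typical} if
\[
\big||\cS\cap\cG|-\sigma\big|\le\epsilon\sigma\qquad\text{and}\qquad|\cS\cap\cA'_i|\le(1+\epsilon)p|\cA_i'|+D\ \ \text{for all $i$.}
\]
Choose $\cS$ uniformly at random. The hypergeometric variable $|\cS\cap\cG|$ has mean $\sigma$ and variance at most $\sigma$. By Chebyshev's inequality, the first condition fails with probability at most $1/(\epsilon^2\sigma)\le\epsilon$.

The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement~\cite[Theorem~4]{Hoe}. Thus, for any set $\cA$,
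\[
\mathbb E\,e^{\epsilon|\cS\cap\cA|}\le e^{p|\cA|(e^\epsilon-1)}\le e^{\epsilon(1+\epsilon)p|\cA|}.
\]
By Markov's inequality and a union bound, the second condition fails with probability at most $He^{-\epsilon D}=\epsilon$. Hence at least $(1-2\epsilon)\Omega$ sets are typical.

For a typical $\cS$, sum~\eqref{eq:embed} over $k\in\cS\cap\cG$. Since $\sigma\le K_0$, we have $|\cS\cap\cG|\le Q$, and so
\[
(1-\epsilon)\sigma\rho_\LP\le\sum_{i=1}^m\big((1+\epsilon)p|\cA_i'|+D+1\big)x_{i,\cS}.
\]
Now sum over the typical sets, and use $\sum_\cS x_{i,\cS}\le1$ and~\eqref{eq:count}:
\[
(1-2\epsilon)(1-\epsilon)\,\Omega\sigma\rho_\LP\le uP\big[(1+\epsilon)\sigma(\beta+\theta)+(D+1)(1+\theta R)\big].
\]
Combining this with~\eqref{eq:opt} and $\theta/\sigma\le2/K_0$ gives
\begin{equation}\label{eq:gap2}
\frac{f_\LP}{f_\OPT}\le\frac{(1+\epsilon)(\theta+\beta)+(D+1)\big(1/\sigma+2R/K_0\big)}{(1-\epsilon)(1-2\epsilon)} .
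\end{equation}
Finally, $h\le\ln K_0$ and $1/\epsilon\le K_0$, so Lemma~\ref{lm:pda} yields
\[
\beta=O\Big(\frac{\ln^{5/2}K_0}{\sqrt{K_0}}\Big),\qquad R=O\Big(\frac{\sqrt{K_0}}{\ln^{3/2}K_0}\Big),\qquad D+1=O\Big(\frac{\ln^4K_0}{\epsilon}\Big).
\]
Substituting these into~\eqref{eq:gap2} proves~\eqref{eq:gap}.
\end{proof}

\subsection{Choice of the Parameters}
\begin{proof}[Proof of Theorem~\ref{thm:2}]
(i) By enlarging $c_1$, we may assume that $\delta$ is below a small absolute constant. Since $\delta\ge\ln^{5/2}K/\sqrt K$, this forces $K\ge K_1$. Apply Proposition~\ref{pr:gap} with
\[
K_0=K,\qquad c=1,\qquad(u,v)=(K,s),\qquad\epsilon=\sqrt\delta .
\]
Here $\theta=p$ and $\sigma=s$. The condition on $\epsilon$ holds because $\sigma\epsilon^3=(s\delta)\sqrt\delta\ge K^{1/2}K^{-1/4}\ge1$. The two terms in the parentheses of~\eqref{eq:gap} are $p\delta$ and at most $p\delta^2$. Hence $f_\LP/f_\OPT\le(1+3C\sqrt\delta)\,p$, which proves (i).

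(ii) Since $\Gamma\ge1$, by decreasing $c_2$ we may assume that $g$ exceeds a large absolute constant. Take
\[
K_0=\lceil g^2\ln^5g\rceil,\qquad c=\lfloor K/(gs)\rfloor\ge1,\qquad(u,v)=(g,1),\qquad\epsilon=1/4 .
\]
The hypothesis gives $K_0\le gs$, so $cK_0\le K$. We have $1/(2g)\le pc\le1/g=\theta$ and $\sigma\ge\frac12g\ln^5g\ge64$. Thus Proposition~\ref{pr:gap} applies. As $\ln K_0=O(\ln g)$, every term of~\eqref{eq:gap} is $O(1/g)$. The number of levels depends only on $g$, and we call it $B_0(g)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
The upper bounds in (i) and (ii) follow from Theorem~\ref{thm:1}. For the lower bound in (i), use Theorem~\ref{thm:2}(ii) with $g=\lfloor\min\{s/\ln^5s,K/s\}\rfloor$, or use $\Gamma\ge1$ if this number is zero. For (ii), we may assume that $K$ is large. Take $s=\lceil\sqrt K\ln^{5/2}K\rceil$ and $g=\lfloor K/s\rfloor$, which satisfy $g\ln^5g\le s$.

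For (iii), if $\min\{s,K/s,B\}$ is bounded, then so is $\Gamma$ by Theorem~\ref{thm:1}. Otherwise, for every $g$, the set contains a triple with $s\ge g\ln^5g$, $K/s\ge g$ and $B\ge B_0(g)$. For this triple, $\Gamma\ge c_2g$.
\end{proof}

\section{Proof of Theorems~\ref{thm:3} and~\ref{thm:4}}\label{sec:pf3}
Both upper bounds follow from Theorem~\ref{thm:1}. For the lower bounds, we use networks in which the members of a typical $\cS$ share almost no links. A code with disjoint recovery sets lets them all decode the same symbol nevertheless.

\subsection{Preliminary Results}
Let the users be the $r$-subsets of $[m]$, so that $K=\binom mr$, and let link $i$ be heard by the users containing $i$. Join two members of $\cS$ if they intersect, and let $\Delta(\cS)$ be the maximum degree of this graph. Put
\[
\chi:=1+\mathbb E\,\Delta(\cS),
\]
where $\cS$ is uniform. Note that a given user intersects a fraction at most $r^2/m$ of the other users.

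A \emph{recovery set} for an information symbol of a code is a set of coordinates whose values determine that symbol.

\begin{lemma}\label{lm:code}
Suppose that a linear code over a finite field of characteristic two has length $\nu\le m$ and dimension $\kappa$, and that each information symbol has $s$ pairwise disjoint recovery sets of size $r$. Then the channel obtained from the above network by Lemma~\ref{lm:embed} satisfies
\begin{equation}\label{eq:code}
\frac{f_\OPT}{f_\LP}\ge\frac\kappa\nu\cdot\frac{s}{\chi\,(\chi+s/Q)} .
\end{equation}
\end{lemma}

\subsection{Choice of the Codes}
\begin{proof}[Proof of Theorem~\ref{thm:3}]
Consider the binary arrays indexed by $[r+1]^s$ that have even parity on every axis-parallel line. They form a code with $\nu=(r+1)^s$ and $\kappa=r^s$, whose information symbols are the entries in $[r]^s$. Each entry is the sum of the other $r$ entries on any of the $s$ lines through it. These recovery sets are disjoint.

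The number of intersecting pairs in $\cS$ is at least $\Delta(\cS)$, so $\chi\le1+s^2r^2/m$. Letting $m,Q\to\infty$ in~\eqref{eq:code} gives
\[
\sup_{K,B}\Gamma(K,t,B)\ge s\left(\frac r{r+1}\right)^s .
\]
Letting $r\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Fix $d\ge3$, and let $q\ge4$ be a power of two. Evaluate the $d$-variate polynomials of total degree at most $q-2$ on $\mathbb F_q^d$. This Reed--Muller code has
\[
\nu=q^d,\qquad\kappa=\binom{q-2+d}{d}\ge(q/d)^d .
\]
Encode it systematically. The value at a point is determined by the other $r=q-1$ values on any line through that point, and there are at least $q^{d-1}$ such lines. We may therefore apply Lemma~\ref{lm:code} with $m=q^d$ and $s=Q=q^{d-2}$.

Here $r^2/m\le1/s$. Draw the members of $\cS$ in order, without replacement. Given one member, any $j$ specified other members all intersect it with probability at most $s^{-j}$. Hence
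\[
\mathbb P[\Delta(\cS)\ge j]\le s\binom{s-1}{j}s^{-j}\le\frac s{j!}\le s\,2^{1-j}.
\]
Summing $\min\{1,s2^{1-j}\}$ over $j\ge1$ gives $\chi\le3+\log_2s$. By~\eqref{eq:code},
\[
\frac{f_\OPT}{f_\LP}\ge\frac{q^{d-2}}{d^d\,(4+d\log_2q)^2}
\]
on a channel with at most $2s^m$ levels.

For large $B$, let $q$ be the largest power of two with $1+dq^d\log_2q\le\log_2B$. Then $2s^m\le B$ and $q^d=(\log B)^{1-o(1)}$. Thus $\sup_{K,t}\Gamma(K,t,B)\ge(\log B)^{1-2/d-o(1)}$. Since $d$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conc}
We studied the worst-case loss of level allocation on the $K$-DTVBC under the central placement with distinct demands. The LP of~\cite{RMM} is order-optimal on all channels exactly when $\min\{t+1,K/(t+1),B\}$ is bounded. With enough levels, it can lose a factor of $\sqrt K$ up to logarithms. On the channels that show this, the upper bound of~\cite{RMM} is achievable within a polylogarithmic factor, so the gap is mainly due to encoding each XOR message separately.

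Several questions remain. We do not know whether the logarithmic factors in Corollary~\ref{cor:1} are necessary. We have not optimized $B_0(\cdot)$, and we do not know the order of $\Gamma$ when $t$, $K/t$ and $\log B$ are all comparable. It is also open whether $f_\UB$ is within a constant factor of $f_\OPT$ on every channel.

\section*{Appendix: Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:embed}]
Divide the levels into $m$ consecutive blocks, where block $i$ has $Q^i$ levels. For $\ell$ in block $i$, set
\[
\oF_k(\ell)=\begin{cases}Q^{-i},&k\in\cA_i,\\ Q^{-i-1},&k\notin\cA_i.\end{cases}
\]
Each $\oF_k$ is positive and non-increasing, so this defines a $K$-DTVBC.

For (i), fix a small $\alpha>0$. In each channel use, a user $k\in\cA_i$ receives all $Q^i$ bits of block $i$ with probability $Q^{-i}$. Over $n$ uses, with probability tending to one, it receives at least $(1-\alpha)n$ bits of this block at known positions. Encode $\lfloor(1-2\alpha)n\rfloor$ bits into the block by a uniformly random binary linear map. Given that many received bits, the user fails to determine the encoded bits with probability at most $2^{-\alpha n}$.

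A union bound over the pairs $(i,k)$ shows that some fixed codes simulate $\lfloor(1-2\alpha)n\rfloor$ bits on every link with vanishing error probability. Use the network code repeatedly on the simulated links to deliver the messages $V_\cS$. Each user then recovers its file with the help of its cache. Letting $\alpha\to0$ proves (i).

For (ii), take an optimal solution of~\eqref{eq:LP}, and let $x_{i,\cS}$ be the average of $y_{\ell,\cS}$ over block $i$. Then $\sum_\cS x_{i,\cS}\le1$. The contribution of block $i$ to $\sum_\ell\oF_k(\ell)y_{\ell,\cS}$ is $x_{i,\cS}$ if $k\in\cA_i$, and $x_{i,\cS}/Q$ otherwise. This gives~\eqref{eq:embed}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:pda}]
Let $d=\lceil4(2h+1)^2\ln K_0\rceil$. There are vectors $\mathbf x_1,\dots,\mathbf x_{K_0}\in\{-1,1\}^d$ with
\begin{equation}\label{eq:orth}
\langle\mathbf x_j,\mathbf x_{j'}\rangle\le\frac d{2h+1}\qquad(j\ne j').
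\end{equation}
Indeed, for independent uniform vectors, Hoeffding's inequality~\cite{Hoe} shows that a given pair violates~\eqref{eq:orth} with probability at most $\exp(-d/(2(2h+1)^2))\le K_0^{-2}$.

For $\mathbf y\in\mathbb Z^d$, define
\[
\xi_j(\mathbf y):=\frac{\langle\mathbf y,\mathbf x_j\rangle}d,\qquad w(\mathbf y):=\exp\Big(-\frac{\|\mathbf y\|^2}{hd}\Big),\qquad\Sigma:=\sum_{\mathbf y\in\mathbb Z^d}w(\mathbf y)<\infty .
\]
For every integer $a$, expanding the square gives
\begin{equation}\label{eq:shift}
w(\mathbf y-a\mathbf x_j)=w(\mathbf y)\exp\Big(\frac{2a\,\xi_j(\mathbf y)-a^2}h\Big).
\end{equation}
By dominated convergence, we can fix $\Lambda>0$ so large that $P:=\sum_{\mathbf y}\lfloor\Lambda w(\mathbf y)\rfloor\ge\Lambda\Sigma/2$.

\emph{The array.} The rows are the $P$ pairs $(\mathbf y,b)$ with $b$ an integer and $1\le b\le\Lambda w(\mathbf y)$. The cell in row $(\mathbf y,b)$ and column $j$ is a star if $\xi_j(\mathbf y)\notin[-h,h)$. Otherwise it has the label
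\[
(\mathbf y+a\mathbf x_j,\ a,\ b),\qquad\text{where }a=h+1-\lfloor\xi_j(\mathbf y)\rfloor\in\{2,\dots,2h+1\}.
\]
Since $\xi_j(\mathbf y+a\mathbf x_j)=\xi_j(\mathbf y)+a$, a label $(\mathbf z,a,b)$ occurs in column $j$ if and only if
\begin{equation}\label{eq:occ}
h+1\le\xi_j(\mathbf z)<h+2\qquad\text{and}\qquad b\le\Lambda w(\mathbf z-a\mathbf x_j).
\end{equation}
It then occurs there only in row $(\mathbf z-a\mathbf x_j,b)$. If it occurs in two columns $j\ne j'$, then~\eqref{eq:orth} gives
\[
\xi_j(\mathbf z-a\mathbf x_{j'})\ge h+1-\frac a{2h+1}\ge h .
\]
So column $j$ has a star in row $(\mathbf z-a\mathbf x_{j'},b)$, and the same holds with $j$ and $j'$ exchanged. The array is therefore a PDA.

\emph{Property (i).} If $\xi_j(\mathbf y)\ge h$, then~\eqref{eq:shift} with $a=h$ gives $w(\mathbf y)\le e^{-h}w(\mathbf y-h\mathbf x_j)$. The total weight of such $\mathbf y$ is thus at most $e^{-h}\Sigma$. By symmetry, the same holds for $\xi_j(\mathbf y)\le-h$. Column $j$ has at most $2e^{-h}\Lambda\Sigma\le4e^{-h}P$ stars.

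\emph{Property (ii).} We have $2a\xi-a^2\le\xi^2$. By~\eqref{eq:shift} and~\eqref{eq:occ}, every label that occurs satisfies
\[
b\le\Lambda w(\mathbf z)\,e^{(h+2)^2/h}\le\Lambda w(\mathbf z)\,e^{h+8}.
\]
Summing over $\mathbf z$ and the $2h$ values of $a$ gives $Z\le2he^{h+8}\Lambda\Sigma\le4he^{h+8}P$.

\emph{Property (iii).} The complement of the star set of row $(\mathbf y,b)$ has the form $\{j:\langle\mathbf y,\mathbf x_j\rangle\in I\}$ for an interval $I$. For fixed $\mathbf z$ and $a>0$, the quantity $w(\mathbf z-a\mathbf x_j)$ is an increasing function of $\xi_j(\mathbf z)$ by~\eqref{eq:shift}. Hence the set of columns satisfying~\eqref{eq:occ} has the same form, with $\mathbf z$ in place of $\mathbf y$.

Each set of this form is cut out of $\{\mathbf x_1,\dots,\mathbf x_{K_0}\}$ by two half-spaces. Half-spaces in $\mathbb R^d$ have VC dimension $d+1$, so by Sauer's lemma~\cite{Sau} they cut out at most $\sum_{i\le d+1}\binom{K_0}{i}\le(K_0+1)^{d+1}$ subsets. Consequently $H\le2(K_0+1)^{2d+2}$, and $\ln H=O(h^2\ln^2K_0)$.
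\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:code}]
We first bound the LP. The members of $\cS$ that hear a given link intersect pairwise, so there are at most $1+\Delta(\cS)$ of them. Summing~\eqref{eq:embed} over $k\in\cS$ gives
\[
s\rho_\LP\le\big(1+\Delta(\cS)+s/Q\big)\sum_ix_{i,\cS}.
\]
By Jensen's inequality,
\begin{equation}\label{eq:codeLP}
m\ge\sum_\cS\sum_ix_{i,\cS}\ge\sum_\cS\frac{s\rho_\LP}{1+\Delta(\cS)+s/Q}\ge\frac{s\,\Omega\,\rho_\LP}{\chi+s/Q}.
\end{equation}

Next we construct a code for the network, treating field symbols as strings of bits. A \emph{$j$-matching} is a set of $j$ pairwise disjoint users. For each $j\le s$, the permutations of $[m]$ act transitively on the $j$-matchings.

Let every message have $b$ symbols. By greedy coloring, $\cS$ can be partitioned into at most $1+\Delta(\cS)$ matchings. Split $V_\cS$ into equal pieces, one for each such partition. It suffices to deliver each piece to every matching in its partition. Counting a symbol once for each matching that must receive it, the total demand is at most $b\,\Omega\chi$ symbols. This rule is invariant under permutations of $[m]$, so for each $j$ all $j$-matchings have the same demand.

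An injection $[\nu]\to[m]$ places a codeword on the links, one coordinate per link. It maps the first $j$ recovery sets of an information symbol to a $j$-matching, all of whose users can decode that symbol. A \emph{pass of type $j$} sends one codeword, with fresh information symbols, under each injection. It assigns each information symbol to the $j$-matching just described.

By symmetry, a pass assigns equally many symbols to all $j$-matchings and loads all links equally. It sends $\nu$ symbols for every $\kappa$ symbols assigned. For suitably divisible $b$, an integer number of passes of each type meets the demand exactly. Each link then carries at most $b\,\Omega\chi\nu/(\kappa m)$ symbols. By Lemma~\ref{lm:embed}(i),
\[
\rho_\OPT\ge\frac{\kappa m}{\nu\,\Omega\chi}.
\]
Together with~\eqref{eq:codeLP}, this proves~\eqref{eq:code}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

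\bibitem{ADT} A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.

\bibitem{TY} D.~N.~C. Tse and R.~D. Yates, ``Fading broadcast channels with state information at the receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.

\bibitem{RMM} H.~Reisizadeh, M.~A. Maddah-Ali, and S.~Mohajer, ``Cache-aided $K$-user broadcast channels with state information at receivers,'' arXiv:2301.04753.

\bibitem{TW} R.~Timo and M.~Wigger, ``Joint cache-channel coding over erasure broadcast channels,'' arXiv:1505.01016.

\bibitem{BWY} S.~Saeedi Bidokhti, M.~Wigger, and A.~Yener, ``Benefits of cache assignment on degraded broadcast channels,'' arXiv:1702.08044.

\bibitem{LZSE} E.~Lampiris, J.~Zhang, O.~Simeone, and P.~Elia, ``Fundamental limits of wireless caching under uneven-capacity channels,'' arXiv:1908.04036.

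\bibitem{NMA} N.~Naderializadeh, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``On the optimality of separation between caching and delivery in general cache networks,'' arXiv:1701.05881.

\bibitem{WJPT} K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``Novel outer bounds and inner bounds with uncoded cache placement for combination networks with end-user-caches,'' arXiv:1701.06884.

\bibitem{YCTC} Q.~Yan, M.~Cheng, X.~Tang, and Q.~Chen, ``On the placement delivery array design in centralized coded caching scheme,'' arXiv:1510.05064.

\bibitem{AMS} N.~Alon, A.~Moitra, and B.~Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' in \emph{Proc. ACM STOC}, 2012, arXiv:1111.0253.

\bibitem{STD} K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' arXiv:1701.07115.

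\bibitem{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai, ``Batch codes and their applications,'' in \emph{Proc. ACM STOC}, 2004.

\bibitem{FVY} A.~Fazeli, A.~Vardy, and E.~Yaakobi, ``Codes for distributed PIR with low storage overhead,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{Gap} ``A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks,'' arXiv:2612.40124.

\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{Sau} N.~Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, no.~1, pp.~145--147, 1972.
\end{thebibliography}

\end{document}
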